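# Vanishing Mutual Information in Multi-Pass Stochastic Gradient Descent without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between a training set and the weights learned from it controls both generalization and memorization. For stochastic gradient descent (SGD), existing analyses make this quantity tractable by adding noise, either to the algorithm or to an auxiliary copy of it. Whether the information in the actual iterate is small, or even stays bounded during training, has remained open. Given the data, each step has only finitely many outcomes, and the law of the iterates can collapse onto a fractal. We answer this question for smooth, possibly non-convex losses in fixed dimension. If the initialization is random and the data distribution is non-degenerate, the information that multi-pass SGD retains about its *entire* training set of size $n$ tends to zero polynomially in $n$, uniformly over exponentially many steps. It is $O(1/n)$ when SGD on fresh data has a bounded transition density. If that chain is also ergodic, the information equals $(\sigma^2+o(1))/(2n)$ for an explicit $\sigma$. For a class of strongly convex losses, this holds with no upper limit on the number of steps, and for the stationary iterate. Examples show that the general result cannot have a universal exponent or a super-exponential horizon.

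## 1 Introduction

Let $\mu$ be an unknown distribution on a data space $\mathsf Z$, and suppose that we want to make the risk $w\mapsto\mathbb E f(w,Z)$, $Z\sim\mu$, small over $w\in\mathbb R^d$. Given a sample $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, the standard method is *multi-pass* SGD:

$$W_t=W_{t-1}-\frac\eta b\sum_{i\in B_t}\nabla f(W_{t-1},Z_i).\tag{1}$$

Here $W_0$ is a random initialization and $\eta$ is the step size. The batches $B_t$ are independent, and each consists of $b$ distinct indices drawn uniformly. Its *online* counterpart uses $b$ fresh samples from $\mu$ at every step. We study how much the output of (1) reveals about the sample:

$$I_T:=I(S;W_T).$$

This quantity bounds the generalization gap of every bounded loss [RZ16, XR17], cannot increase under post-processing, and is a common measure of memorization [AS18].

Most of what is known about $I_T$ concerns algorithms that inject noise. There are bounds for noisy iterative methods [PJL18, NHD+19], time-independent bounds for Langevin dynamics [FF23], and an exact theory for the Gibbs algorithm [ABT+21]. For (1) itself, [NDHR21] add noise in the analysis only. They bound the information in a perturbed copy of the iterate and pay a sensitivity term to return to the original. This approach was refined in [WM22a, Par26], while [WM22b] replace SGD by a diffusion. Other works change the information measure [BZV20, SZ20], partly because $I_T$ can be infinite. None of these results bounds $I_T$ for (1).

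Two earlier arguments need no noise. Following the initial density through the Jacobians of the updates, as in [CFD+22], gives a bound that grows linearly in $T$ and does not decay with $n$. Blanc [Bla23] showed that subsampling alone limits the information revealed by a query with finitely many possible answers. His bound grows with the number of answers and adds up over queries. Experiments also suggest that the random seed of SGD hides part of the data [HT19].

**Problem and contributions.** We ask whether the randomness already present in (1) keeps $I_T$ small over many passes. There is good reason for doubt. Conditionally on $S$, the gradient noise is discrete, however smooth $\mu$ may be. The updates shrink volumes, and the stationary law can be a Cantor measure [CDE+21]. In mean estimation with continuous data, $I_T$ is infinite if $W_0$ is deterministic, and it can grow linearly in $T$ even if $W_0$ is random (Proposition 2).

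We show that the answer is nevertheless positive once $n$ is large. Informally, for smooth losses and $T\le e^{cn}$,

$$I_T\le Cn^{-\alpha}\quad\text{if the online transition law has a density component,}$$

$$I_T\le C/n\quad\text{if it has a bounded density.}$$

Neither bound requires convexity or a unique stationary law. When the online chain is ergodic, we identify the exact constant in the second bound. For a class of strongly convex losses, we remove the limit on $T$. To our knowledge, these are the first bounds on the mutual information of unperturbed multi-pass SGD that vanish with $n$.

Multi-pass SGD can be viewed as online SGD driven by the empirical measure, and [PDŞ23] used the contraction of the online chain to compare the two stationary laws in Wasserstein distance. We also compare with the online chain. However, a Wasserstein bound does not control information, so we work with the conditional density of $W_t$ given $S$.

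For the first $cn$ steps, we represent this density through small pools of batches that mostly consist of unseen points. Such a pool acts almost like the population, as in soft covering [Wyn75], so the density settles exponentially fast. The distance between successive densities can never increase. What is gained in the first $cn$ steps therefore persists long after every point has been reused. This reduces the problem to $O(\log n)$ steps, where the density is a mixture of $U$-statistics and admits a Hoeffding expansion [Hoe48].

## 2 Preliminaries and Technical Background

### 2.1 Notation and assumptions

The space $\mathsf Z$ is standard Borel, and $f$ is jointly measurable. For $\zeta\in\mathsf Z^b$, let $F_\zeta(w)=w-\frac\eta b\sum_{j=1}^b\nabla f(w,\zeta_j)$. Online SGD is the Markov chain whose kernel $P(w,\cdot)$ is the law of $F_\zeta(w)$ for $\zeta\sim\mu^{\otimes b}$. Positive constants $c,C$ may change from line to line. They may depend on $f,\mu,d,\eta,b$ and the initialization, but never on $n$ or on time.

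**Assumption 1.** There is a compact convex set $K\subset\mathbb R^d$ with non-empty interior such that:

(a) $F_\zeta(K)\subset K$ for all $\zeta$.

(b) Each $f(\cdot,z)$ is $C^2$ near $K$, and $\eta\|\nabla^2f\|\le\kappa<1$ on $K\times\mathsf Z$.

(c) $W_0$ is independent of the data and the batches. It has a bounded density $\nu$ with respect to the uniform probability measure $m$ on $K$.

Condition (a) holds, for example, for a Lipschitz loss with weight decay. Densities, integrals and norms $\|\cdot\|_q$ are taken with respect to $m$ unless stated otherwise.

Our non-degeneracy condition concerns only the online chain.

**Assumption 2.** There are $\ell\ge1$, $\varepsilon\in(0,1]$ and a bounded measurable $\gamma\ge0$ such that, for all $w\in K$,

$$P^\ell(w,\mathrm dw')\ge\gamma(w,w')\,m(\mathrm dw'),\qquad\int\gamma(w,\cdot)\ge\varepsilon .$$

The case $\varepsilon=1$ says that the $\ell$-step law has a bounded density. The support of $\gamma(w,\cdot)$ may be small and may depend on $w$, so SGD may have several basins from which it never escapes. Section 4 verifies the assumption for standard models.

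Let $L_\zeta h$ be the density of the image of $h\,\mathrm dm$ under $F_\zeta$. By Assumption 1, $F_\zeta$ is injective, and its Jacobian determinant is at least $1/M$, where $M=(1-\kappa)^{-d}$. Hence

$$\|L_\zeta h\|_q\le M^{1-1/q}\|h\|_q,\qquad 1\le q\le\infty.\tag{2}$$

We use three averages of these operators, all of which satisfy (2):

$$L=\mathbb E L_\zeta,\qquad \bar L_z=\mathbb E[L_\zeta\mid\zeta_1=z],\qquad L_S=\mathbb E[L_{Z_{B_1}}\mid S].$$

The density of $W_t$ given $S$ is $p_t=L_S^t\nu$, and its marginal density is $\bar p_t=\mathbb Ep_t$. With $\psi(x)=x\log x$,

$$I_t=\mathcal I(p_t),\qquad\text{where }\ \mathcal I(p):=\mathbb E\!\int\psi(p)-\int\psi(\mathbb Ep).$$

For a random function $h$ and a deterministic $u\ge0$, we write $\|h\|_{[u]}^2=\mathbb E\int h^2/u$, with $0/0=0$.

### 2.2 Information bounds

For a measurable evaluation loss $\phi:K\times\mathsf Z\to[0,1]$, which need not equal $f$, define

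$$\mathrm{gen}_T(\phi)=\mathbb E\Big[\phi(W_T,Z)-\frac1n\sum_{i=1}^n\phi(W_T,Z_i)\Big],$$

where $Z\sim\mu$ is independent of everything else.

**Theorem 1 ([XR17]).** For every such $\phi$, $\ |\mathrm{gen}_T(\phi)|\le\sqrt{I_T/(2n)}$.

The Jacobian bound (2) gives $p_T\le M^T\|\nu\|_\infty$, and therefore

$$I_T\le\log\|\nu\|_\infty+T\log M.\tag{3}$$

With this estimate, Theorem 1 becomes vacuous after a constant number of passes.

## 3 Main results

### 3.1 Non-convex objectives

Our first result needs only a density component.

**Theorem 2.** Under Assumptions 1 and 2, there are $\alpha,c,C>0$ such that

$$I_T\le Cn^{-\alpha}\qquad\text{for all }n\ge b\text{ and }T\le e^{cn}.$$

By Pinsker's inequality, the weights are asymptotically independent of the training set in total variation. An observer who holds all of $S$ has a vanishing advantage in deciding whether the model was trained on $S$ or on an independent sample. Section 4.2 shows that $\alpha$ may have to be arbitrarily small, and that the horizon cannot be super-exponential.

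A bounded density gives the sharp rate.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\varepsilon=1$.

(a) There are $c,C>0$ such that $I_T\le C/n$ for all $n\ge b$ and $T\le e^{cn}$.

(b) Suppose also that online SGD converges in distribution to the same law from every starting point in $K$. This law has a bounded density $\pi$, and the series

$$g(z)=b\sum_{k\ge0}L^k(\bar L_z\pi-\pi)$$

converges in the norm $\|\cdot\|_{[\pi]}$ for $z=Z\sim\mu$. Let $\sigma=\|g(Z)\|_{[\pi]}$. Then, for some $C_1,c>0$,

$$\lim_{n\to\infty}\ \sup_{C_1\log n\le T\le e^{cn}}\Big|\,nI_T-\frac{\sigma^2}2\Big|=0 .$$

Moreover, $\sigma>0$ unless $z\mapsto\int\nabla f(\cdot,z)\,\pi$ is $\mu$-almost surely constant.

The function $L^k\bar L_z\pi$ is the density of the stationary online iterate, given that a specified sample used $k$ steps before the last update was $z$. Thus $g(z)$ adds up the influence of $z$ over all positions in the stream. The leading term of $I_T$ is determined by online SGD alone, even after exponentially many passes.

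**Corollary 1.** In the setting of Theorem 3(a), $\sup_\phi|\mathrm{gen}_T(\phi)|\le C/n$. In the setting of Theorem 3(b), uniformly over the same range of $T$,

$$n\sup_\phi|\mathrm{gen}_T(\phi)|\longrightarrow\tfrac12\,\mathbb E\|g(Z)\|_1 .$$

When $\sigma>0$, Theorem 1 therefore gives the correct order for unmodified SGD, in the worst case over evaluation losses.

The main step toward both theorems is the following statement, which reduces long runs to short ones.

**Theorem 4.** Under Assumptions 1 and 2, there is an integer $r\ge1$ such that, for all $n\ge b$ and $t\ge0$,

$$\mathbb E\|p_{t+r}-p_t\|_1\le Ce^{-c\min(t,n)}.\tag{4}$$

Consequently, whenever $t\le T$ and $r$ divides $T-t$,

$$\mathbb E\|p_T-p_t\|_1+|I_T-I_t|\le C\big(e^{-ct}+T^2e^{-cn}\big).\tag{5}$$

The integer $r$ accounts for possible periodicity of the online chain.

### 3.2 Strongly convex objectives

We next consider arbitrarily long runs. Exceptional datasets can no longer be discarded, because any set of positive probability could make the information infinite. We exclude this when part of each data point enters the loss linearly, as in mean estimation or in likelihoods of exponential families.

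**Assumption 3.** The data have the form $z=(u,v)$, with $v$ in a fixed ball of $\mathbb R^d$, and $f(w,z)=f_0(w,u)-\langle v,w\rangle$. Uniformly in $u$:

(a) $\nabla^2f_0(\cdot,u)$ is Lipschitz on $\mathbb R^d$, and $\nabla f_0(0,u)$ is bounded.

(b) The eigenvalues of $\eta\nabla^2f_0$ lie in $[1-\rho,\kappa]$, for some $\rho,\kappa\in(0,1)$.

(c) Given $u$, the vector $v$ has a Lebesgue density $\varphi(\cdot\mid u)$ that is Lipschitz on $\mathbb R^d$.

Every update is then a $\rho$-contraction, and all sufficiently large balls centered at the origin are invariant. Given $S$, the chain (1) has a unique stationary law. Let $W_\infty$ be drawn from it.

**Theorem 5.** Let Assumption 3 hold, and let $W_0$ be independent of the data and batches, with a bounded, compactly supported density. There is $n_0$ such that

$$\sup_{0\le T\le\infty}I_T\le\frac Cn\quad(n\ge n_0),\qquad\lim_{n\to\infty}\ \sup_{C_1\log n\le T\le\infty}\Big|\,nI_T-\frac{\sigma^2}2\Big|=0,$$

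with $\sigma$ as in Theorem 3.

In particular, $I(S;W_\infty)$ is finite for $n\ge n_0$. Here the initialization plays no role, so the choice of batches is the only source of randomness given $S$.

## 4 Examples

### 4.1 Classification and regression

**Proposition 1.** Let Assumption 1 hold.

(a) Suppose that $\mu$ dominates a positive multiple of Lebesgue measure on an open Euclidean set $O$ embedded in $\mathsf Z$, and that $\nabla f$ is jointly $C^1$ near $K\times O$. Suppose that for each $w\in K$ there is $k$ such that the $k$-th online iterate from $w$, as a function of its samples in $O^{kb}$, has a derivative of rank $d$ at some point. Then Assumption 2 holds.

(b) Let $f(w,(a,y))=\frac12(s(a^\top w)-y)^2+G(w)$, where $s\in C^2$, $s'>0$, and $\eta\|\nabla^2G\|\le\kappa$ on $K$. If $(a,y)$ has a bounded, compactly supported Lebesgue density on $\mathbb R^{d+1}$, then Assumption 2 holds with $\varepsilon=1$.

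Part (a) covers regularized logistic regression, with $O$ an open set of features paired with one label. Indeed, the derivative of the gradient in the feature vector is analytic and is invertible at zero, so it is invertible somewhere in $O$. Part (b) covers ridge regression, the non-convex problem of fitting a sigmoid neuron, and smooth non-convex penalties. Both parts allow $b=1$.

### 4.2 Mean estimation

The simplest loss shows how the constant depends on the hyperparameters, and why the restrictions in Section 3 are needed.

**Proposition 2.** Let $f(w,z)=\frac12\|w-z\|^2$, $\eta\in(0,1)$ and $\lambda=1-\eta$. In (b)–(d), take $d=b=1$, $K=\mathsf Z=[-1,1]$ and $W_0\sim m$.

(a) If $\mu$ has a bounded, compactly supported density on $\mathbb R^d$, then Theorem 3(b) applies and $\sigma^2\ge db(2-\eta)/\eta$.

(b) If $\mu$ has a bounded density, then $I_T\ge T\log\frac1{n\lambda}-C$. If $W_0$ is deterministic instead, then $I_T=\infty$ for all finite $T\ge1$.

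(c) If $\mu=\frac12\delta_0+\frac12m$, then Assumption 2 holds with $\varepsilon=\frac12$, and $I_T\ge2^{-n}(cT-Cn)$ for large $n$.

(d) For the same $\mu$ and $\lambda<\frac14$, we have $I_T\ge n^{-\beta}/8$ for large $n$ and all $T\ge C\log n$, where $\beta=\log4/\log(1/\lambda)<1$.

By (b), we can drop neither the random initialization at finite times nor the threshold $n_0$ in Theorem 5. Parts (c) and (d) give the two limits on Theorem 2 mentioned above.

## 5 Conclusion

We proved that random initialization and minibatch sampling suffice to make the mutual information of multi-pass SGD vanish with the sample size. Under a bounded-density condition the rate is $1/n$, and in the ergodic case its constant is an explicit functional of online SGD. The original mutual information bound thus applies to SGD directly, and gives the right order.

**Limitations.** The model is fixed as $n$ grows. Our constants can be exponential in the dimension, so the results do not address overparameterized models, where large information can be unavoidable [Liv23]. Assumption 2 fails if SGD preserves a non-empty null set, as it does for networks with interchangeable neurons. We treat independent batches only. Finally, we do not know whether the horizon in Theorem 3 can be removed outside Assumption 3.

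---

# Appendix

- Section A states the classical results that we use.
- Section B proves the technical lemmas.
- Section C proves Theorems 2–5 and Corollary 1.
- Section D proves Propositions 1 and 2.

## A Additional Technical Background

**Lemma 1 (Doeblin's decomposition; [Doo53, Ch. V, §5]).** Suppose that, for some $\ell$ and $\varepsilon'>0$, $P^\ell(w,A)\le1-\varepsilon'$ for all $w$ whenever $m(A)\le\varepsilon'$. Then there are disjoint non-empty Borel sets $A_1,\dots,A_J$ with complement $A_0$, a permutation $j\mapsto j^+$ of $\{1,\dots,J\}$, and $\theta\in(0,1)$, such that:

(i) $P(w,A_{j^+})=1$ for $w\in A_j$, $j\ge1$.

(ii) $P^k(w,A_0)\le C\theta^k$ for all $w$.

(iii) $\mathrm{TV}(P^k(w,\cdot),P^k(w',\cdot))\le C\theta^k$ for $w,w'\in A_j$, $j\ge1$.

Assumption 2 implies the hypothesis, with $\varepsilon'=\varepsilon/(2\max(1,\sup\gamma))$. Together with (i), it also gives $m(A_j)>0$ for $j\ge1$. We let $r$ be the order of the permutation.

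By (i) and Fubini's theorem, $\mu^{\otimes b}$-almost every $F_\zeta$ maps almost all of $A_j$ into $A_{j^+}$. The indices within a batch are distinct, so almost surely

$$\text{for every batch }B,\quad L_{Z_B}\text{ maps functions carried by }A_j\text{ to functions carried by }A_{j^+}.\tag{6}$$

**Lemma 2 ([DLM03]).** If a Markov kernel $Q$ satisfies $\sup_{w,w'}\mathrm{TV}(Q(w,\cdot),Q(w',\cdot))\le\vartheta$, then $\chi^2(\mu_1Q\,\|\,\mu_2Q)\le\vartheta\,\chi^2(\mu_1\|\mu_2)$ for all probability measures $\mu_1\ll\mu_2$ with finite divergence.

By homogeneity, this also holds for two finite measures of equal mass.

**Lemma 3 ([vBE65]).** If $X_i$ are independent and centered, and $1\le q\le2$, then $\mathbb E|\sum_iX_i|^q\le2\sum_i\mathbb E|X_i|^q$.

Apply this pointwise and integrate. For i.i.d. random functions with $\|h_i\|_q\le a$, we obtain

$$\mathbb E\Big\|\frac1N\sum_{i=1}^Nh_i-\mathbb Eh_1\Big\|_q\le4a\,N^{-(1-1/q)}.\tag{7}$$

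## B Technical Lemmas

Assumptions 1 and 2 hold throughout this section. A *word* $\omega$ is a finite sequence of batches, and $L_\omega$ is the corresponding composition of the operators $L_{Z_B}$. Thus $L_S^k$ is the average of $L_\omega$ over words of length $k$.

**Lemma 4.** Let $p,p'$ be random densities bounded by $\Lambda\ge1$, and let $\delta=\mathbb E\|p-p'\|_1$. Then

$$|\mathcal I(p)-\mathcal I(p')|\le2(1+\log\Lambda)\,\delta+4\sqrt\delta .$$

*Proof.* On $(0,\Lambda]$ we have $|\psi'(x)|\le1+\log\Lambda+x^{-1/2}$. Hence

$$|\psi(x)-\psi(y)|\le(1+\log\Lambda)|x-y|+2|x-y|^{1/2}.$$

Apply this to both terms of $\mathcal I$ and use Jensen's inequality. ∎

Let $\mathcal N$ be the space of bounded functions that vanish on $A_0$ and have integral zero on each $A_j$. By (6), it is almost surely preserved by every $L_\omega$.

**Lemma 5.** There are $q\in(1,2]$ and $\tau\ge1$ such that $\sup_k\|L^k\|_{q\to q}<\infty$ and

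$$\|L^\tau h\|_q\le\tfrac18\|h\|_q\quad(h\in\mathcal N),\qquad\sup_wP^\tau(w,A_0)\le\tfrac14 .$$

*Proof.* Write $L^\ell=L'+L''$, where $L'h(w')=\int\gamma(w,w')h(w)\,m(\mathrm dw)$. The operator $L''$ is positive. Its norm is at most $1-\varepsilon$ on integrable functions and at most $M^\ell$ on bounded functions. By Riesz–Thorin interpolation, $\|L''\|_{q\to q}\le\vartheta<1$ for some $q\in(1,2]$.

Since $\|L'h\|_q\le C\|h\|_1$, iteration gives the Doeblin–Fortet inequality

$$\|L^{k\ell}h\|_q\le\vartheta^k\|h\|_q+C\|h\|_1 .$$

Together with (2), this bounds all powers of $L$.

For $h\in\mathcal N$, Lemma 1(iii) gives $\|L^{k\ell}h\|_1\le C\theta^{k\ell}\|h\|_1$. Applying the last display to $L^{k\ell}h$ yields $\|L^{2k\ell}h\|_q\le C(\vartheta^k+\theta^{k\ell})\|h\|_q$. Take $\tau=2k\ell$ with $k$ large, and use Lemma 1(ii) for the last claim. ∎

The next lemma transfers this contraction to the multi-pass chain for a linear number of steps.

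**Lemma 6.** There is $c_0>0$ such that the following hold for all $k\le c_0n$.

(a) Let $U$ be a fixed set of at most $c_0n$ indices, and let $h\in\mathcal N$ be a measurable function of $(Z_i)_{i\in U}$. Then $\mathbb E\|L_S^kh\|_1\le2^{-\lfloor k/\tau\rfloor}\,\mathbb E\|h\|_q$.

(b) $\mathbb P(W_k\in A_0)\le2^{-\lfloor k/\tau\rfloor}$.

*Proof.* Choose $N_0$ with $4M^\tau N_0^{-(1-1/q)}\le\frac18$. Put $D=N_0\tau b$ and $c_0=(4M^\tau D(D+1))^{-1}$.

(a) In each round $i=1,\dots,\lfloor k/\tau\rfloor$, draw $N_0$ independent random words of length $\tau$. Let $\hat L_i$ be the average of their operators, and set $h_i=\hat L_i\cdots\hat L_1h\in\mathcal N$. The rounds are independent given $S$, so

$$\mathbb E[h_i\mid S]=L_S^{i\tau}h.\tag{8}$$

Let $\mathcal F_i$ be generated by the indices drawn in the first $i$ rounds, the data at those indices, and the data in $U$. Then $h_i$ is $\mathcal F_i$-measurable. Call round $i+1$ *clean* if its $D$ indices are distinct and occur neither in $U$ nor in an earlier round. By a union bound,

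$$\mathbb P(\text{round }i+1\text{ is not clean}\mid\mathcal F_i)\le\frac{D\,(|U|+(i+1)D)}n\le\frac1{4M^\tau}.$$

Condition on $\mathcal F_i$ and on the indices of round $i+1$. If the round is clean, its data are i.i.d. with law $\mu$. Then $h_{i+1}$ is an average of $N_0$ i.i.d. functions with mean $L^\tau h_i$ and norm at most $M^\tau\|h_i\|_q$. By (7) and Lemma 5, its expected norm is at most $\frac14\|h_i\|_q$. If the round is not clean, we still have $\|h_{i+1}\|_q\le M^\tau\|h_i\|_q$. Therefore

$$\mathbb E\|h_{i+1}\|_q\le\tfrac12\,\mathbb E\|h_i\|_q .$$

Now use (8), Jensen's inequality and $\|\cdot\|_1\le\|\cdot\|_q$. The remaining steps, fewer than $\tau$, do not increase $\|\cdot\|_1$.

(b) Use the same filtration with $W_0$ added, $U=\emptyset$, and one word per round, namely the next $\tau$ batches of the algorithm. Given the past, a round fails to be clean with probability at most $\frac14$, and a clean round ends in $A_0$ with probability at most $\frac14$. By (6), the chain almost surely never returns to $A_0$ after leaving it. Each round therefore at least halves the probability of being in $A_0$. ∎

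For the rest of this section, let $\varepsilon=1$. Then

$$\|L^\ell h\|_\infty\le C\|h\|_1,\qquad\text{so}\qquad\Lambda_0:=\sup_{k\ge0}\|L^k\|_{\infty\to\infty}<\infty.\tag{9}$$

Define

$$\nu_t=L^t\nu,\qquad g_t(z)=b\sum_{s=1}^tL^{t-s}(\bar L_z-L)\nu_{s-1}.$$

We need two elementary facts. The first is the Cauchy–Schwarz inequality, and the second follows from $\mathbb Eh^2\le a\,\mathbb Eh$:

$$\Big\|\sum_ih_i\Big\|^2_{[\sum_iu_i]}\le\sum_i\|h_i\|_{[u_i]}^2,\tag{10}$$

$$\|h-\mathbb Eh\|^2_{[\mathbb Eh]}\le a\qquad\text{if }0\le h\le a.\tag{11}$$

**Lemma 7.** $\sup_t\|g_t(Z)\|_{[\nu_t]}<\infty$.

*Proof.* Fix $s\le t$, and split $\nu_{s-1}=\sum_{j=0}^Ju_j$ with $u_j=\nu_{s-1}\mathbf 1_{A_j}$. By (10), the squared norm of the $s$-th summand of $g_t/b$ is at most

$$\sum_{j=0}^J\big\|L^{t-s}(\bar L_Z-L)u_j\big\|^2_{[L^{t-s+1}u_j]}.$$

By (11), the term $j=0$ is at most $\Lambda_0M\|u_0\|_\infty$. No mass enters $A_0$ from outside, so $u_0\le L^\ell(\nu_{s-1-\ell}\mathbf 1_{A_0})$ for $s>\ell$. Hence $\|u_0\|_\infty\le C\theta^s$ for all $s$, by (9) and Lemma 1(ii).

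For $j\ge1$, the functions $\bar L_Zu_j$ and $Lu_j$ have equal mass and are carried by $A_{j^+}$. By (11), their expected $\chi^2$ divergence is at most $M\|u_j\|_\infty\le C$. Lemmas 1(iii) and 2 then bound the $j$-th term by $C\theta^{t-s}$.

The triangle inequality gives $\|g_t(Z)\|_{[\nu_t]}\le C\sum_{s=1}^t(\theta^{s/2}+\theta^{(t-s)/2})\le C$. ∎

**Lemma 8.** Let $\xi=2(tb)^2/n$, and let $a_0$ be the probability that the $tb$ indices in $B_1,\dots,B_t$ are distinct. If $\xi\le c$, then $a_0\ge1-\xi$, $\ \bar p_t\ge a_0\nu_t$, and

$$p_t-\bar p_t=\frac{a_0}n\sum_{i=1}^ng_t(Z_i)+R,\qquad\|R\|_{[\bar p_t]}\le C\xi.$$

*Proof.* Assume $t\ge1$. Order each batch at random, so that the run has $N=tb$ slots. Put $\Lambda=\Lambda_0\max(M,\|\nu\|_\infty)$, and assume $\xi\Lambda^2\le\frac12$.

*Conditional densities.* Fix arbitrary data in $k$ slots, and fill the other slots with independent samples. The resulting density of the last iterate is at most $\Lambda^{k+1}$. Indeed, at most $k$ steps contain a fixed slot, and each multiplies the supremum norm by at most $M$. The other steps form at most $k+1$ powers of $L$, each of norm at most $\Lambda_0$.

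*Repetition patterns.* Let $\Pi$ be the partition of the slots according to equality of their indices, and let $a_\Pi$ be its probability. Say that $\Pi$ has $j$ repeats if it has $N-j$ classes. Given the earlier slots, a slot repeats an index with probability at most $2N/n$. So the probability of at least $j$ repeats is at most $\binom Nj(2N/n)^j\le\xi^j$. In particular, $a_0\ge1-\xi$.

Let $H^\Pi$ be the density of the last iterate, viewed as a function of one data point per class. Write $\bar H^\Pi$ for its mean, and $H_V^\Pi$ for its conditional mean given the data of a set $V$ of classes. The classes that are not singletons contain at most $2j$ slots. Conditioning on them as well gives

$$0\le H_V^\Pi\le\Lambda^{|V|+2j+1},\qquad\mathbb EH_V^\Pi=\bar H^\Pi.\tag{12}$$

Given $\Pi$, the indices of the classes form a uniformly random injection into $\{1,\dots,n\}$. Let $p^\Pi$ be the average of $H^\Pi$ over these injections. Then

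$$p_t=\sum_\Pi a_\Pi\,p^\Pi,\qquad\bar p_t=\sum_\Pi a_\Pi\bar H^\Pi .$$

For the pattern $0$ without repeats, $\bar H^0=\nu_t$. Hence $\bar p_t\ge a_0\nu_t$.

*Variances.* Two independent injections share exactly $k$ indices with probability at most $\binom Nk(N/n)^k\le\xi^k$. If $k=0$, the two values of $H^\Pi$ are independent. Otherwise, condition on the shared data. By (12), the expectation of their product is at most $\Lambda^{k+2j+1}\bar H^\Pi$. Thus, almost everywhere on $K$,

$$\operatorname{Var}p^\Pi\le\bar H^\Pi\sum_{k\ge1}\xi^k\Lambda^{k+2j+1}\le2\xi\Lambda^{2j+2}\bar H^\Pi.\tag{13}$$

For the pattern $0$, we also remove the linear part. Let

$$\tilde H=H^0-\nu_t-\sum_{s=1}^N\big(H^0_{\{s\}}-\nu_t\big).$$

The index in each slot is uniform. So the average of $\tilde H$ over injections is

$$R_0=p^0-\nu_t-\frac1n\sum_ig_t(Z_i).$$

The conditional mean of $\tilde H$ given a set $V$ of $k$ slots is $H_V^0-\sum_{s\in V}H^0_{\{s\}}+(k-1)\nu_t$. It vanishes for $k\le1$. For $k\ge2$, its absolute value is at most $2k\Lambda^{k+1}$ and has mean at most $2k\nu_t$. The argument for (13) now gives

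$$\mathbb ER_0^2\le\nu_t\sum_{k\ge2}4k^2\Lambda^{k+1}\xi^k\le C\xi^2\nu_t.$$

Finally, $R=a_0R_0+\sum_{\Pi\ne0}a_\Pi(p^\Pi-\bar H^\Pi)$. By (10) and (13),

$$\|R\|^2_{[\bar p_t]}\le C\xi^2+\sum_{j\ge1}\xi^j\cdot2\xi\Lambda^{2j+2}\le C\xi^2.\qquad∎$$

## C Proofs

In Sections C.1–C.3 we may assume that $n$ is large. For bounded $n$, (4) is trivial, and the upper bounds in Theorems 2 and 3(a) follow from (3).

### C.1 Proof of Theorem 4

Let $\delta_t=\mathbb E\|p_{t+r}-p_t\|_1$. Since $L_S$ does not increase $\|\cdot\|_1$, the sequence $\delta_t$ is non-increasing. It therefore suffices to prove $\delta_t\le Ce^{-ct}$ for $t\le c_0n/(2b)$.

Choose $\beta\in(0,1)$ with $M^\beta2^{-(1-\beta)/\tau}<1$. Put $k=\lfloor\beta t\rfloor$ and $h=p_{k+r}-p_k$. Define a linear projection onto $\mathcal N$ by

$$\Gamma h=\sum_{j=1}^J\Big(h-\frac1{m(A_j)}\int_{A_j}h\Big)\mathbf 1_{A_j}.$$

Then

$$\delta_t\le\mathbb E\|L_S^{t-k}\Gamma h\|_1+\mathbb E\|h-\Gamma h\|_1 .$$

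For the first term, $h$ is the average of $h_\omega=L_\omega\nu-L_{\omega|k}\nu$ over words $\omega$ of length $k+r$, where $\omega|k$ is the prefix of length $k$. Each $\Gamma h_\omega$ depends on at most $b(k+r)\le c_0n$ data points and is bounded by $2M^{k+r}\|\nu\|_\infty$. Applying Lemma 6(a) to each word gives

$$\mathbb E\|L_S^{t-k}\Gamma h\|_1\le CM^k2^{-(t-k)/\tau}\le Ce^{-ct}.$$

For the second term, (6) shows that all mass in $A_j$, $j\ge1$, is again in $A_j$ after $r$ steps. Hence the integrals $\int_{A_j}h$ are non-negative, and their sum is at most $\int_{A_0}p_k$. Also, $\int_{A_0}|h|\le2\int_{A_0}p_k$. By Lemma 6(b),

$$\mathbb E\|h-\Gamma h\|_1\le3\,\mathbb P(W_k\in A_0)\le Ce^{-ct}.$$

This proves (4).

Lemma 4, with $\Lambda=M^{s+r}\|\nu\|_\infty$, gives

$$\delta_s+|I_{s+r}-I_s|\le C(s+1)\sqrt{\delta_s}.\tag{14}$$

Summing over $s=t,t+r,\dots,T-r$ and using (4) gives (5). ∎

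### C.2 Proof of Theorem 2

By (5), there are $C_1,c>0$ with the following property:

$$\text{for each }T\le e^{cn}\text{ there is }t\le C_1\log n+r\text{ with }|I_T-I_t|\le Cn^{-2}.\tag{15}$$

Fix such a $t$. For each step $s\le t$, draw $N_1=\lceil n^{1/4}\rceil$ independent batches, and let $\hat L_s$ be the average of their operators. As in (8), $p_t=\mathbb E[\hat L_t\cdots\hat L_1\nu\mid S]$. We have

$$\hat L_t\cdots\hat L_1\nu-L^t\nu=\sum_{s=1}^t\hat L_t\cdots\hat L_{s+1}(\hat L_s-L)L^{s-1}\nu.$$

All drawn indices are distinct except with probability at most $(N_1tb)^2/n$. When they are distinct, (7) and Lemma 5 bound the expected $\|\cdot\|_1$-norm of each summand by $CN_1^{-(1-1/q)}$. Hence

$$\mathbb E\|p_t-L^t\nu\|_1\le CtN_1^{-(1-1/q)}+\frac{2(N_1tb)^2}n\le Cn^{-2\alpha}$$

for some $\alpha\in(0,1)$. The density $L^t\nu$ is deterministic, so $\mathcal I(L^t\nu)=0$. Lemma 4, with $\Lambda=M^t\|\nu\|_\infty$, gives $I_t\le Cn^{-\alpha}$. Now apply (15). ∎

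### C.3 Proof of Theorem 3 and Corollary 1

*Part (a).* Let $t\le C_1\log n+r$, so that $\xi=O(\log^2n/n)$. Relative entropy is at most the $\chi^2$ divergence. By Lemmas 7 and 8,

$$I_t\le\|p_t-\bar p_t\|^2_{[\bar p_t]}\le\frac2n\|g_t(Z)\|^2_{[\nu_t]}+C\xi^2\le\frac Cn.$$

Here we used that the $g_t(Z_i)$ are independent and centered, and that $\bar p_t\ge a_0\nu_t$. Now apply (15).

*Part (b): the stationary law.* For $w\in A_j$ with $j\ge1$, Lemma 1(i) and (iii) show that $P^{kr}(w,\cdot)$ is a Cauchy sequence in total variation. Its limit is carried by $A_j$. The hypothesis therefore forces $J=1$ and $r=1$. By (ii), estimate (iii) then holds for all $w,w'\in K$, with a larger $\theta<1$. We may thus take $A_1=K$.

The limit law is invariant, so Assumption 2 with $\varepsilon=1$ gives it a density $\pi\le\sup\gamma$. By (11) and Lemma 2,

$$\|L^k(\bar L_Z\pi-\pi)\|^2_{[\pi]}\le C\theta^k.$$

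So the series defining $g$ converges.

If $\sigma=0$, then $b(\bar L_z\pi-\pi)=g(z)-Lg(z)=0$ for almost every $z$. The means of $\bar L_z\pi$ and $L\pi=\pi$ differ by

$$-\frac\eta b\int\big(\nabla f(\cdot,z)-\mathbb E\nabla f(\cdot,Z)\big)\,\pi .$$

This proves the last assertion of the theorem.

*Part (b): reduction to a stationary start.* Let $t=\lceil C_1\log n\rceil$. Since $\nu-\pi\in\mathcal N$, Lemma 6(a) gives $\mathbb E\|L_S^t(\nu-\pi)\|_1\le C2^{-t/\tau}$. Combine this with Lemma 4 and (5). For $C_1$ large and $c$ small,

$$\mathbb E\|p_T-L_S^t\pi\|_1+|I_T-\mathcal I(L_S^t\pi)|\le Cn^{-2}\qquad(t\le T\le e^{cn}).\tag{16}$$

We may therefore assume $T=t$ and $\nu=\pi$. Then $\nu_t=\pi$, and $g_t$ is a partial sum of the series for $g$.

*Part (b): the limit.* Work on the product space with measure $\mathbb P\otimes m$, and put

$$X_n=\sqrt n\,\frac{p_t-\bar p_t}{\sqrt{\bar p_t}},\qquad Y_n=\frac1{\sqrt n}\sum_{i=1}^n\frac{g(Z_i)}{\sqrt\pi},\qquad\vartheta_n=a_0\sqrt{\pi/\bar p_t}.$$

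We have $0\le\vartheta_n\le1$. Also, $\vartheta_n\to1$ in measure on $\{\pi>0\}$, because $a_0\to1$ and $\|\bar p_t-\pi\|_1\le2(1-a_0)$. By Lemma 8 and dominated convergence,

$$\Big(\mathbb E\!\int(X_n-Y_n)^2\Big)^{1/2}\le\|\vartheta_ng_t(Z)-g(Z)\|_{[\pi]}+C\sqrt n\,\xi\longrightarrow0.$$

Moreover, $\mathbb E\int Y_n^2=\sigma^2$, and the family $(Y_n^2)$ is uniformly integrable. To see the latter, split $g/\sqrt\pi$ into a bounded part and a part with arbitrarily small second moment, both centered in $z$. The normalized sums of the first part have bounded fourth moments. Those of the second part keep the same small second moment.

Define $\chi$ on $[-1,\infty)$ by

$$(1+x)\log(1+x)-x=x^2\chi(x),\qquad\chi(0)=\tfrac12 .$$

It is continuous and takes values in $[0,1]$. With $\Delta_n=(p_t-\bar p_t)/\bar p_t$,

$$nI_t=\mathbb E\!\int X_n^2\,\chi(\Delta_n)=\mathbb E\!\int Y_n^2\,\chi(\Delta_n)+o(1).$$

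On $\{\pi>0\}$, $\Delta_n=X_n/\sqrt{n\bar p_t}$ tends to zero in measure. Elsewhere $Y_n=0$. Uniform integrability now gives $nI_t\to\sigma^2/2$.

*Corollary 1.* The upper bound follows from Theorems 1 and 3(a). By exchangeability,

$$\sup_\phi|\mathrm{gen}_T(\phi)|=\tfrac12\,\mathbb E\big\|\mathbb E[p_T\mid Z_1]-\bar p_T\big\|_1 .$$

By (16), we may again take $T=t$ and $\nu=\pi$. Lemma 8 gives

$$\mathbb E[p_t\mid Z_1]-\bar p_t=\frac{a_0}n\,g_t(Z_1)+\mathbb E[R\mid Z_1].$$

The remainder $R$ is centered and symmetric in the data. Its $n$ projections $\mathbb E[R\mid Z_i]$ are therefore orthogonal and have equal norms. Thus

$$\mathbb E\|\mathbb E[R\mid Z_1]\|_1\le\|\mathbb E[R\mid Z_1]\|_{[\bar p_t]}\le C\xi/\sqrt n=o(1/n).$$

Since $a_0\to1$ and $\mathbb E\|g_t(Z)-g(Z)\|_1\to0$, the limit follows. ∎

### C.4 Proof of Theorem 5

Take for $K$ an invariant ball that contains the support of $W_0$. Assumption 1 holds. Assumption 2 holds with $\ell=\varepsilon=1$, because each update adds $(\eta/b)v$ and $\varphi$ is bounded. The updates are contractions, so the hypothesis of Theorem 3(b) holds too.

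Let $e_t=p_{t+1}-p_t$. We will show that, for $n\ge n_0$,

$$\mathbb E\|e_t\|_2^2\le Ce^{-ct}\qquad\text{for all }t.\tag{17}$$

Given (17), summing (14) yields (5) with $r=1$ and without the term $T^2e^{-cn}$. The proof of Theorem 3 then applies to all finite $T$. Moreover, $p_t$ converges in mean square under $\mathbb P\otimes m$, and its limit is the conditional density of $W_\infty$. Since $|\psi(x)|\le1+x^2$, we get $I_T\to I_\infty$, which covers $T=\infty$.

We prove (17) by transversality [PS96], separating transversal pairs of words from the others as in [Tsu01].

*Good and bad pairs.* Fix $k\ge1$ with $2\rho^k/(1-\rho)\le\frac12$. For $t\ge k$, $\|e_t\|_2^2$ is the average of

$$\langle L_\omega e_{t-k},L_{\omega'}e_{t-k}\rangle\tag{18}$$

over independent words $\omega,\omega'$ of length $k$. Let $i$ be the first index in the last batch of $\omega$. Call the pair *good* if $i$ occurs nowhere else in $\omega$ or $\omega'$.

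A pair is bad with probability at most $2kb/n$. By (2), bad pairs contribute at most $(2kb/n)M^k\|e_{t-k}\|_2^2$. This is at most $\frac12\|e_{t-k}\|_2^2$ for $n\ge n_0:=4kbM^k$.

It remains to bound the expectation of (18) by $C\rho^{t/2}$ for good pairs. Indeed, this gives

$$\mathbb E\|e_t\|_2^2\le\tfrac12\,\mathbb E\|e_{t-k}\|_2^2+C\rho^{t/2},$$

which implies (17).

*Integrating out one data point.* Fix a good pair, and extend both words backward to length $t+1$. For $a\in\{0,1\}$, let $\Phi_a(x)$ be the endpoint of the extended first word started at $x$, where the initial step is performed if $a=1$ and skipped if $a=0$. Let $h_a$ be the density of $\Phi_a(x)$ for $x\sim\nu$. Define $\Phi'_{a'}$ and $h'_{a'}$ in the same way from the second word. Since $e_{t-k}=L_S^{t-k}(L_S\nu-\nu)$, expression (18) is the average over extensions of

$$\langle h_1-h_0,\ h'_1-h'_0\rangle.$$

Fix the extensions and all data except the component $v$ of $Z_i=(u_i,v)$. For $x,x'\in K$, regard

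$$D_{aa'}(v)=\Phi_a(x)-\Phi'_{a'}(x')$$

as a function of $v\in\mathbb R^d$. An occurrence of $i$ followed by $j$ further steps contributes to its derivative $\pm\eta/b$ times a product of $j$ Jacobian matrices, each of norm at most $\rho$. One occurrence has $j=0$, and all others have $j\ge k$. Therefore

$$\partial_vD_{aa'}=\frac\eta b\,(\mathrm{Id}+E),\qquad\|E\|\le\frac{2\rho^k}{1-\rho}\le\frac12.\tag{19}$$

So $D_{aa'}$ is a $C^1$ diffeomorphism of $\mathbb R^d$ with a Lipschitz inverse. Let $v_{aa'}$ be its zero. For $v\sim\varphi(\cdot\mid u_i)$, the vector $D_{aa'}(v)$ has a bounded continuous Lebesgue density, whose value at $0$ is

$$\Xi_{aa'}(x,x')=\frac{\varphi(v_{aa'}\mid u_i)}{|\det\partial_vD_{aa'}(v_{aa'})|}.$$

For fixed data and independent $x,x'\sim\nu$,

$$\langle h_a,h'_{a'}\rangle=\operatorname{vol}(K)\lim_{\delta\to0}\frac{\mathbb P_{x,x'}(\|D_{aa'}\|\le\delta)}{\operatorname{vol}\{y:\|y\|\le\delta\}} .$$

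The ratios are bounded uniformly in $\delta$ and the data, by (2). Dominated convergence and Fubini's theorem give

$$\mathbb E_v\langle h_a,h'_{a'}\rangle=\operatorname{vol}(K)\,\mathbb E_{x,x'}\,\Xi_{aa'}(x,x').$$

*The initial step has little effect.* It now suffices to show that $|\Xi_{1a'}-\Xi_{0a'}|\le C\rho^{t/2}$. Both terms vanish unless one of $v_{0a'},v_{1a'}$ lies in the ball of Assumption 3. At that value of $v$, the trajectories for $a=0$ and $a=1$ stay in $K$. After $s$ of their $t$ common steps, they differ by at most $\rho^s\operatorname{diam}K$. By (19),

$$\|v_{1a'}-v_{0a'}\|\le C\rho^t .$$

All iterates are uniformly Lipschitz in $v$. Hence the trajectories that define $\Xi_{1a'}$ and $\Xi_{0a'}$ differ by at most $C\rho^{t/2}$ during the last $t/2$ steps.

In $\partial_vD_{aa'}$, the terms with $j>t/2$ have total norm at most $C\rho^{t/2}$. Since the Hessians are Lipschitz, a term with $j\le t/2$ changes by at most $Cj\rho^{j-1}\rho^{t/2}$ between the two cases. There are at most two terms for each $j$, so the two derivatives differ by at most $C\rho^{t/2}$. Their determinants are bounded away from zero by (19), and $\varphi$ is bounded and Lipschitz. This proves the required estimate. ∎

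## D Proofs for the Examples

### D.1 Proof of Proposition 1

(a) Fix $w$. At a point where the rank is $d$, select $d$ sample coordinates in which the derivative is invertible. Apply the inverse function theorem, treating the starting point and the other coordinates as parameters. For all nearby parameter values, the selected coordinates are mapped onto a set containing one fixed ball, with bounded Jacobian. Hence $P^k(w',\cdot)$ dominates a positive multiple of Lebesgue measure on that ball, for all $w'\in K$ near $w$.

Cover $K$ by finitely many such neighborhoods, and let $\ell$ be the largest of the corresponding values of $k$. Applying $L^{\ell-k}$ to each minorant preserves its mass and, by (2), keeps it bounded.

(b) The gradient is $ea+\nabla G(w)$, where $e=s'(a^\top w)(s(a^\top w)-y)$. For fixed $a$, the map $y\mapsto e$ is affine, with slope bounded away from zero. So $(a,e)$ has a bounded Lebesgue density and bounded support, uniformly in $w\in K$. The density of $ea$ at $x$ is thus at most

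$$C\int_{\|x\|/C\le|e|\le C}|e|^{-d}\,\mathrm de\ \le\ C'\|x\|^{1/2-d}\,\mathbf 1\{\|x\|\le C'\}.$$

This function has an integrable $q_0$-th power for some $q_0>1$, and so does its $b$-fold convolution. Therefore the density of $P(w,\cdot)$ is at most $\Theta(\,\cdot-w+\eta\nabla G(w))$, for one compactly supported $\Theta$ with integrable $q_0$-th power.

The map $w\mapsto w-\eta\nabla G(w)$ is injective, with Jacobian determinant at least $1/M$. By Young's convolution inequality,

$$\|Lh\|_{q'}\le C\|h\|_q\qquad\text{whenever }0\le\frac1q-\frac1{q'}\le1-\frac1{q_0}.$$

Starting from the one-step bound with exponent $q_0$, finitely many further steps give a uniformly bounded density. ∎

### D.2 Proof of Proposition 2

(a) Take for $K$ a ball containing the supports of $\mu$ and $W_0$. The hypotheses of Theorem 3(b) are then immediate. The stationary online iterate is $\frac\eta b\sum_{k\ge0}\lambda^k\sum_{j\le b}Z_{k,j}$ with i.i.d. $Z_{k,j}\sim\mu$. Its covariance is $\frac\eta{b(2-\eta)}\operatorname{Cov}(Z)$.

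Let $\tilde z$ and $\tilde w$ be the centered and whitened coordinates under $\mu$ and $\pi$. The $d$ functions $\tilde z_j\tilde w_j$ are orthonormal under $\mu\otimes\pi$. The inner product of each with $g/\pi$ is

$$b\sum_{k\ge0}\frac\eta b\lambda^k\sqrt{\frac{b(2-\eta)}\eta}=\sqrt{\frac{b(2-\eta)}\eta}.$$

Bessel's inequality gives the claim.

For the other parts, write $W_T=\lambda^TW_0+\sum_ic_iZ_i$, where the $c_i\ge0$ depend only on the drawn indices. For any discrete variable $V$ independent of $S$, with entropy $H(V)$,

$$I(S;W_T)\ge I(S;W_T\mid V)-H(V).\tag{20}$$

(b) Let $T\ge1$, and let $V$ be the sequence of indices, so that $H(V)=T\log n$. The last sample has coefficient at least $\eta$. So the differential entropy of $W_T$ given $V$ is at least $-C$. Given $(V,S)$, it equals $\log(2\lambda^T)$. Now apply (20).

If $W_0$ is deterministic, then $W_T$ has a continuous marginal law but is finitely supported given $S$. The joint law of $(S,W_T)$ is singular with respect to the product law, so $I_T=\infty$.

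(c) The uniform half of $\mu$ gives Assumption 2. Let $\mathcal E=\{Z_1\ne0,\ Z_2=\dots=Z_n=0\}$. This event is determined by $S$, so $I_T\ge2^{-n}I(Z_1;W_T\mid\mathcal E)$.

Let $V$ be the set of times at which index $1$ is drawn. Then $H(V)\le T\log(en)/n$. Let $T-j$ be the last such time, with $j=T$ if there is none, so that $\mathbb Ej\le n$. If $j<T$, then $c_1\ge\eta\lambda^j$. Comparing differential entropies as in (b), the information given $V$ and $\mathcal E$ is at least $(T-j)\log(1/\lambda)+\log\eta$. This bound is trivial if $j=T$. By (20),

$$I_T\ge2^{-n}\Big((T-n)\log\frac1\lambda+\log\eta-\frac{T\log(en)}n\Big).$$

(d) Let $k=\lceil2\log n/\log(1/\lambda)\rceil$ and $T>k$. Consider the event that $|W_T-\eta Z_i|\le n^{-2}$ for some $i$ with $Z_i\ne0$.

Under the joint law, it occurs whenever the last sample is non-zero and the preceding $k$ samples are zero. For large $n$, the last $k+1$ indices are distinct with probability at least $\frac12$. So the event has probability $x\ge2^{-k-2}\ge n^{-\beta}/8$. Under the product law, a union bound gives it probability $y\le1/(\eta n)$.

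Since $\beta<1$, data processing gives $I_T\ge x\log(x/y)-x\ge x$ for large $n$. ∎
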